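# A Sharp Bandwidth Threshold for Gaussian Kernel PCA on Uniformly Sampled Homogeneous Manifolds of Dimension at Least Five

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how narrow a Gaussian kernel can be before kernel PCA stops estimating the eigenfunctions of its limiting operator. Let $m$ examples be drawn uniformly from a closed connected manifold $M$ of dimension $d$. Let the bandwidth $\sigma$ tend to zero, and put $n=m\sigma^d/\mathrm{vol}(M)$.

When $M$ is homogeneous (a sphere or a product of circles, for example) and $d\ge5$, there is a sharp threshold at $n=b_*\log m$. The constant $b_*$ depends only on $d$ and is given by an entropy minimization problem. Above the threshold, the leading Nyström eigenfunctions approach the Laplace eigenspaces. Below it, provided $n\to\infty$, the leading eigenvectors concentrate on a vanishing fraction of the examples.

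The negative result needs no homogeneity. Without homogeneity we prove consistency when $n\gg\log^3m$ for $d\ge5$, and when $n\gg\log^5m$ for $d=4$.

## 1 Introduction

Spectral embedding algorithms read coordinates for the data off the leading eigenvectors of a normalized similarity matrix. Bengio et al. (2006) proposed a single interpretation of these algorithms: each one estimates the eigenfunctions of an operator, and the Nyström formula evaluates the estimate at new points. Their convergence result concerns bounded kernels with a uniform limit. It does not cover a bandwidth that shrinks as examples accumulate, which is what learning the intrinsic geometry of a manifold calls for.

They also reported a difficulty. With a Gaussian kernel of decreasing width, kernel PCA (Schölkopf, Smola and Müller, 1998) singles out small regions of the data instead of describing the manifold. For a non-uniform density this already happens with infinite data, because the kernel operator approaches multiplication by the density (see also Shi, Belkin and Yu, 2009). For the uniform density the population operator has smooth, global eigenfunctions, and any failure is due to sampling.

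We determine when this failure occurs in high intrinsic dimension. On homogeneous manifolds with $d\ge5$, the only obstruction is an accidental clump of examples dense enough to trap an eigenvector. The probability of such a clump gives the exact threshold. On arbitrary closed connected manifolds with $d\ge4$, we locate the threshold up to a power of $\log m$.

### 1.1 Additive and Divisive Normalization

Laplacian eigenmaps and spectral clustering divide the Gram matrix by row sums. The resulting graph Laplacians are known to converge down to about the connectivity scale $n\asymp\log m$ (García Trillos and Slepčev, 2018; García Trillos et al., 2020). The proofs use the fact that their quadratic form is a sum of squared differences.

Kernel PCA only centers the matrix. The fluctuations of the row sums survive as a random potential of size $n^{-1/2}$, while the eigenvalue gaps have size $\sigma^2$. For PCA with the heat kernel, Wahl (2024) obtains convergence of the leading eigenspaces when $n\gg\sigma^{-4}\log m$, and of the top eigenspace when $d\ge5$ and $n\gg\sigma^{-2}\log m$. Stankewitz and Wahl (2026) develop higher-order perturbation expansions, with an application to small bandwidths on spheres. When $n$ is a power of $\log m$, as we allow here, the potential exceeds the gaps by a power of $m$.

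Logarithmic thresholds for outlying eigenvalues are known for Erdős–Rényi graphs (Alt, Ducatez and Knowles, 2021; Tikhomirov and Youssef, 2021), and our negative result is in that spirit. The main work is the converse: when no clump creates an outlier, the spectrum is correct at the much finer scale $\sigma^2$.

We borrow several ideas:

- Concentration through Green function estimates, and the compactness argument, come from homogenization (Gloria and Otto, 2011; Avellaneda and Lin, 1987). See Biskup, Fukushima and König (2016) for related work on random potentials.
- The random walk estimates follow Nash (1958) and Davies (1989).
- Concentration on a good event by Lipschitz extension appears in Combes (2015).
- Treating means and fluctuations separately in a renormalization argument follows Linares et al. (2024).

### 1.2 Notation

Throughout, $M\subset\mathbb R^D$ is a smooth, compact, connected submanifold without boundary, of dimension $d\ge4$. Its geodesic distance is $d(x,y)$, its Laplacian is $\Delta\le0$, and its uniform probability measure is $\mu$. It is *homogeneous* if a group of isometries of $\mathbb R^D$ preserves it and acts transitively on it.

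The sample $X=(x_1,\dots,x_m)$ is i.i.d. from $\mu$, with empirical measure $\mu_m=\mu^X$. The bandwidth $\sigma=\sigma_m$ tends to $0$. Put

$$n=\frac{m\sigma^d}{\mathrm{vol}(M)},\qquad k(x,y)=\frac{\mathrm{vol}(M)}{(\pi\sigma^2)^{d/2}}\,e^{-|x-y|^2/\sigma^2},\qquad \tilde Kv(x)=\int k(x,y)v(y)\,\mu_m(dy).$$

On $L^2(\mu_m)$, the operator $\tilde K$ is a multiple of the Gram matrix. Kernel PCA diagonalizes its compression to the orthogonal complement $1^\perp$ of the constants. Let $\ell_1\ge\ell_2\ge\cdots$ be the eigenvalues and $v_r$ the eigenvectors, orthonormal in $L^2(\mu_m)$. The Nyström formula with the centered kernel gives the function on $M$

$$f_r=\ell_r^{-1}\big(\tilde Kv_r-\langle\tilde K1-1,v_r\rangle\big).\tag{1}$$

For smooth $\varphi$, a Taylor expansion in normal coordinates gives, uniformly in $x$,

$$\int k(x,y)\varphi(y)\,\mu(dy)=\varphi(x)+\tfrac{\sigma^2}4(\Delta\varphi+U\varphi)(x)+o(\sigma^2).\tag{2}$$

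Here $U=\frac12|\mathrm{II}|^2-\frac14|\mathrm{tr}\,\mathrm{II}|^2$, where $\mathrm{II}$ is the second fundamental form. A variance computation then shows that $\|\tilde K1-1\|_{L^2(\mu_m)}\to0$ in probability if $n\to\infty$. So the inner product in (1) tends to $0$.

Let $E_1\le E_2\le\cdots$ be the eigenvalues of $-\Delta-U$ compressed to functions of mean zero. On a homogeneous manifold $U$ is constant, and the eigenfunctions are the non-constant Laplace eigenfunctions. We call kernel PCA **consistent** if, for all fixed $r,r'$, the following hold in probability:

- $4(\ell_1-\ell_r)/\sigma^2\to E_r-E_1$;
- $\langle f_r,f_{r'}\rangle_{L^2(\mu)}\to\delta_{rr'}$;
- the $L^2(\mu)$ distance from $f_r$ to the eigenspace of $E_r$ tends to $0$.

We handle centering with the following identity. If a positive operator has bounded inverse $\mathcal R$, the inverse of its compression to $1^\perp$ is

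$$\mathcal R-\frac{\mathcal R1\otimes\mathcal R1}{\langle1,\mathcal R1\rangle}.\tag{3}$$

Constants $c,C$, and those implied by $\lesssim$, do not depend on $m$. "With high probability" means with probability tending to $1$. To prove convergence in probability we may pass to subsequences. We may therefore treat countably many convergences in probability as almost sure.

## 2 The Bandwidth Threshold

Let $\gamma(x)=\pi^{-d/2}e^{-|x|^2}$, and use the same letter for convolution by $\gamma$ on $\mathbb R^d$. We describe a clump by a relative density $\rho\ge0$ on $\mathbb R^d$. Its cost and its spectral radius are

$$I(\rho)=\int_{\mathbb R^d}(\rho\log\rho-\rho+1)\,dx,\qquad \Lambda(\rho)=\big\|\sqrt\rho\,\gamma\sqrt\rho\,\big\|_{L^2\to L^2}.$$

The flat profile has $I(1)=0$ and $\Lambda(1)=1$. Define

$$I_*=\inf\{I(\rho):\Lambda(\rho)>1\},\qquad b_*=1/I_*.$$

Taking $\rho$ large on a ball shows that $I_*<\infty$. Proposition 1 shows that $I_*>0$ when $d\ge5$.

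**Theorem 1.** *Suppose that $n\to\infty$ and $n/\log m\to b\in[0,b_*)$. There is $\delta>0$ such that, for every fixed $r$, $\ell_r\ge1+\delta$ with high probability. Moreover, $\|v_r\|_{L^1(\mu_m)}\to0$ and $\|f_r\|_{L^1(\mu)}\to0$ in probability. In particular, kernel PCA is not consistent.*

**Theorem 2.** *Suppose that $M$ is homogeneous, $d\ge5$, and $n/\log m\to b\in(b_*,\infty]$. Then kernel PCA is consistent.*

**Theorem 3.** *Without homogeneity, kernel PCA is consistent if $d\ge5$ and $n/\log^3m\to\infty$, or if $d=4$ and $n/\log^5m\to\infty$.*

**Discussion.** A vector with unit $L^2$ norm and vanishing $L^1$ norm has almost all its squared mass on a vanishing fraction of the examples. So below the threshold, the embedding sends almost every point close to the origin. The critical bandwidth is

$$\sigma_*=\big(b_*\,\mathrm{vol}(M)\log m/m\big)^{1/d}.$$

Scaling explains the role of the dimension. A clump of radius $R$ needs an excess density of order $R^{-2}$ to have $\Lambda>1$, and this costs about $R^{d-4}$. Wide, shallow clumps are therefore expensive when $d\ge5$.

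## 3 Clumps of Examples

In Sections 3 to 5 we measure lengths in units of $\sigma$. The manifold becomes $M_\sigma=M/\sigma$, with volume measure $dx$ and total volume $V=m/n$. The sample becomes the measure $\nu=n^{-1}\sum_i\delta_{x_i}$, whose mean is $dx$. For a measure $\theta$ on $M_\sigma$, put

$$K_\theta f(x)=\int\gamma(x-y)f(y)\,\theta(dy),$$

so that $\tilde K=K_\nu$. Exponential charts identify balls of fixed radius with Euclidean balls, with distortion tending to zero.

### 3.1 Cheap Clumps Do Not Trap Eigenfunctions

**Proposition 1.** *Let $d\ge5$. Then $I_*>0$, and for every $I_0<I_*$ there is $a_0\ge1$ with the following property. Suppose that $I(\rho)\le I_0$, that $\lambda>0$, and that $\psi$ is a bounded positive solution of $\lambda\psi=\gamma*(\rho\psi)$ whose averages over $B(0,R)$ tend to $1$ as $R\to\infty$. Then $1/a_0\le\psi\le a_0$.*

**Proof.** Let $\Gamma=\sum_{j\ge1}\gamma^{*j}$. Since $\Gamma(x)\lesssim(1+|x|)^{2-d}$, we have $\Gamma\in L^{9/5}\cap L^\infty$. For $W\ge0$, the Birman–Schwinger principle reads

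$$\Lambda(1+W)\le1\iff\|\sqrt W\,\Gamma\sqrt W\|\le1.\tag{4}$$

Indeed, both sides say that $\gamma^{1/2}W\gamma^{1/2}\le1-z\gamma$ as operators for every $z\in(0,1)$. On the right this follows by monotone convergence of the kernels of $\gamma(1-z\gamma)^{-1}$ to $\Gamma$.

Now put $W=\rho-1$ and split it as $W_1+W_2$, where $W_1=W1_{|W|\le1}$. Then $\|W_1\|_2^2+\|W_2\|_1\lesssim I(\rho)$. If $I(\rho)$ is small, it follows that $\|\Gamma*W_+\|_\infty\le1$. The Schur test and (4) then give $\Lambda(\rho)\le\Lambda(1+W_+)\le1$. Thus $I_*>0$.

Let $I(\rho)\le I_0$. The Hölder and Young inequalities show that $f\mapsto\Gamma*(|W|f)$ is uniformly bounded as a map

$$L^p\cap L^\infty\to L^{p'}\cap L^\infty,\qquad \tfrac1{p'}=\tfrac1p+\tfrac1{18},\quad 2\le p\le\infty.\tag{5}$$

Averaging $\lambda\psi=\gamma*\psi+\gamma*(W\psi)$ over large balls gives $\lambda=1$. The bounded function $\psi-\Gamma*(W\psi)$ is then invariant under $\gamma$. It is constant, because $\|\nabla\gamma^{*j}\|_1\to0$. By (5) and the assumption on averages,

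$$\psi=1+\Gamma*(W\psi).$$

Choose $\epsilon>0$ with $(1+\epsilon)^2I_0<I_*$. The function $((1+w)\log(1+w)-w)/w^2$ decreases for $w>0$, so $I(1+(1+\epsilon)W_+)<I_*$. By (4), the operator $Tf=\Gamma*(W_+f)$ has norm at most $1/(1+\epsilon)$ on $L^2(W_+dx)$.

By (5), $T^5$ maps $L^\infty$ boundedly into $L^4\cap L^\infty\subset L^2(W_+dx)$. By Cauchy–Schwarz, $T$ maps $L^2(W_+dx)$ boundedly into $L^\infty$. Hence $\|T^j\|_{\infty\to\infty}\lesssim(1+\epsilon)^{-j}$. Iterating $\psi\le1+T\psi$ gives the upper bound.

The upper bound and (5) give $\|\psi-1\|_{18}\le C$. So the sets $\{\psi<1/2\}$ and $\{\rho<1/2\}$ have uniformly bounded measure. Every ball of some fixed radius therefore contains a set of measure $1$ on which $\rho\psi\ge1/4$. The equation $\psi=\gamma*(\rho\psi)$ gives the lower bound. $\square$

### 3.2 Proof of Theorem 1

Choose $\rho$ with $bI(\rho)<1$ and $\Lambda(\rho)>1$. Replace it by $\min(\max(\rho,1),R)$ on $B(0,R)$ and by $1$ elsewhere. This does not increase $I$, and it preserves $\Lambda>1$ for large $R$. There are then $\delta>0$ and a continuous, compactly supported $u$ such that

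$$\iint\gamma(x-y)u(x)u(y)\rho(x)\rho(y)\,dx\,dy>(1+3\delta)\int u^2\rho.$$

We can couple the sample so that, with high probability, it contains a Poisson process of intensity $n(1-m^{-1/4})$. Choose $m^{1-o(1)}$ centers in $M_\sigma$ at mutual distances at least $\log m$, and copy $u$ and $\rho$ to each one by a chart. Call a center a success if the vector equal to $u$ at the Poisson points, and to zero at the other examples, has Rayleigh quotient above $1+2\delta$. Successes are independent.

If the intensity near a center is multiplied by $\rho$, the law of large numbers shows that success has probability tending to $1$. Under that law, the log-likelihood ratio is $nI(\rho)+o(n)$ in probability. Under the original law, success therefore has probability at least $m^{-bI(\rho)-o(1)}$.

With high probability there are thus at least $r+1$ successes. The corresponding vectors are orthogonal, and their normalized cross terms in $\tilde K$ are at most $Ve^{-c\log^2m}$. Their span contains an $r$-dimensional subspace of $1^\perp$, so $\ell_r\ge1+\delta$.

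For $v=v_r$ we have $\tilde Kv=\ell_rv+\kappa1$ for some $\kappa$. Changing the sign of $v$ if necessary, assume $\kappa\ge0$. The entries of $\tilde K$ are positive, so $\tilde Kv_+\ge\ell_rv_+$. Integration against $\mu_m$ gives

$$\delta\|v_+\|_{L^1(\mu_m)}\le\langle\tilde K1-1,v_+\rangle\le\|\tilde K1-1\|_{L^2(\mu_m)}\to0.$$

Since $v$ has mean zero, $\|v\|_1=2\|v_+\|_1$. The claim about $f_r$ follows from (1). $\square$

## 4 Divisive Normalization of a Weighted Sample

Call a measure $\theta$ on $M_\sigma$ **regular** if, for fixed constants $C_0,R_0\ge1$ and all $x$,

$$\theta(B(x,1))\le C_0,\qquad\theta(B(x,R_0))\ge1/C_0.$$

Then $c\le K_\theta1\le C$. If $\liminf n/\log m>0$, Chernoff bounds on a unit net show that $\nu$ is regular with high probability, for suitable constants.

Divisive normalization of $\theta$ gives the Markov operator $Pf=K_\theta f/K_\theta1$. Its reversible measure, its kernel with respect to that measure, and its Dirichlet form are

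$$\varpi=(K_\theta1)\theta,\qquad p(x,y)=\frac{\gamma(x-y)}{K_\theta1(x)K_\theta1(y)},\qquad \mathcal E(f)=\tfrac12\iint\gamma(x-y)(f(x)-f(y))^2\,d\theta\,d\theta.$$

We need a way to compare $\mathcal E$ with the Dirichlet integral. For $f\in L^2(\theta)$, let $\tilde f(x)$ be its $\theta$-average with weight $(2R_0-d(x,\cdot))_+$. With $B=B(x,2R_0)$, regularity gives

$$|\nabla\tilde f(x)|^2+\int_B(f-\tilde f(x))^2\,d\theta\lesssim\iint_{B\times B}(f(y)-f(y'))^2\,d\theta\,d\theta.$$

Integration along geodesics, using the invariance of Liouville measure, gives for every $g\in H^1$ and fixed $c>0$

$$\iint e^{-c\,d(x,y)^2}(g(x)-g(y))^2\,dx\,dy\lesssim\int|\nabla g|^2\,dx.\tag{6}$$

Integrate the first inequality in $x$ and combine it with (6). We obtain

$$\int|\nabla\tilde f|^2dx+\iint e^{-c\,d(x,y)^2}(f(y)-\tilde f(x))^2\,\theta(dy)\,dx\lesssim\mathcal E(f).\tag{7}$$

Also $\|\tilde f\|_{L^1(dx)}\lesssim\|f\|_{L^1(\theta)}$.

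### 4.1 The Green Function

Let $p_j$ be the kernel of $P^j$ with respect to $\varpi$. Put $\bar p=1/\varpi(M_\sigma)$ and $G=\sum_{j\ge1}(p_j-\bar p)$.

**Proposition 2.** *Let $d\ge5$ and $\beta=\frac9{10}(d-2)$, so that $d/2<\beta<d$. If $\theta$ is regular, then $|G(x,z)|\lesssim(1+d(x,z))^{-\beta}$ for all $x,z\in M_\sigma$.*

**Proof.** The Nash inequality for mean-zero functions, $\|g\|_2^{2+4/d}\lesssim\|\nabla g\|_2^2\|g\|_1^{4/d}$, is invariant under scaling. Apply it to $\tilde f$ minus its mean, and use (7). For $f$ of $\varpi$-mean zero, this gives

$$\|f\|_{L^2(\varpi)}^2\lesssim\mathcal E(f)+\mathcal E(f)^{d/(d+2)}\|f\|_{L^1(\varpi)}^{4/(d+2)}.$$

Take $f=e^{T(P-1)}p(x,\cdot)-\bar p$ and $u(T)=\|f\|_2^2$. Here $\|f\|_1\le2$ and $\mathcal E(f)\le u\le C$. Hence $u'=-2\mathcal E(f)\le-cu^{1+2/d}$. It follows that $q_T(x,z)=\langle p(x,\cdot),e^{T(P-1)}p(z,\cdot)\rangle_\varpi$ satisfies

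$$|q_T(x,z)-\bar p|\lesssim(1+T)^{-d/2}.$$

Next let $\chi=\alpha\,d(x,\cdot)$ with $0<\alpha\le1$. The symmetric part of $e^\chi Pe^{-\chi}$ has kernel $p(y,y')\cosh(\chi(y)-\chi(y'))$. By the Schur test its norm is at most $1+C\alpha^2$. Therefore

$$0\le q_T(x,z)\lesssim e^{-\alpha d(x,z)+C\alpha^2T}.$$

We have $G=p-\bar p+\int_0^\infty(q_T-\bar p)\,dT$. Put $R=1+d(x,z)$ and split the integral at $T_1=R^{9/5}$. Use the second bound before $T_1$, with $\alpha=T_1^{-1/2}$, and the first bound afterwards. Since $\bar p\lesssim1/V\lesssim R^{-d}$,

$$|G(x,z)|\lesssim R^{9/5}\big(e^{-R^{1/10}}+R^{-d}\big)+T_1^{1-d/2}\lesssim R^{-\beta}.\qquad\square$$

### 4.2 Convergence of the Spectrum

The next result is a deterministic variant of the known theorems on graph Laplacians. We need it for weights that depend on the whole sample. Let $\delta_\theta(z)$ be the supremum of $|\int g\,d(\theta-dx)|$ over $1$-Lipschitz functions $g$ supported in $B(z,1)$.

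**Proposition 3.** *Let $\theta=\theta_m$ be regular, with $V^{-1}\int\delta_\theta\,dz\to0$. Let $1=z_0\ge z_1\ge\cdots$ be the eigenvalues of $P$. Let $g_r=Pg_r/z_r$ be its eigenfunctions, orthonormal for $\varpi/V$. Then $4(1-z_r)/\sigma^2$ tends to the $r$-th eigenvalue of $-\Delta$, counted from $0$. Every subsequence has a further subsequence along which the $g_r$ converge in $L^2(\mu)$ to corresponding orthonormal eigenfunctions.*

**Proof.** A Lipschitz partition of unity gives

$$\Big|\int g\,d(\theta-dx)\Big|\lesssim\int\delta_\theta(z)\,\|g\|_{C^1(B(z,1))}\,dz.\tag{8}$$

In particular, $K_\theta1\to1$ in mean. Note that $\delta_\theta$ is bounded, so $\int\delta_\theta^2=o(V)$.

Put $f^\sharp(z)=\sup_{B(z,1)}|\nabla f|$. Call a sequence of functions *tame* if $\int f^2\,dx\lesssim V$ and $\int(f^\sharp)^2\,dx\lesssim V\sigma^2$. A fixed smooth function $\varphi$ on $M$ is tame. Tame sequences are bounded in $H^1(M)$, hence precompact in $L^2(\mu)$. We claim that for tame $f,f'$ and smooth $\varphi$,

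$$\int ff'\,d\varpi=\int ff'\,dx+o(V),\qquad\mathcal E(f,\varphi)=-\frac{V\sigma^2}4\int f\Delta\varphi\,d\mu+o(V\sigma^2).\tag{9}$$

The first identity follows from (8) and the uniform integrability of $f^2$ and $f'^2$.

For the second, apply (8) in each variable to $\gamma(x-y)(f(x)-f(y))(\varphi(x)-\varphi(y))$. Its $C^1$ norm near $(z,z')$ is at most

$$C\sigma e^{-c\,d(z,z')^2}\big(|f(z)-f(z')|+f^\sharp(z)+f^\sharp(z')\big).$$

By (6) and Cauchy–Schwarz, replacing $\theta\otimes\theta$ by $dx\,dy$ costs $O(\sigma\|\delta_\theta\|_2\|f^\sharp\|_2)=o(V\sigma^2)$. Equation (2) evaluates the resulting integral.

By (9) and the min–max principle, $\limsup4(1-z_r)/\sigma^2$ is at most the $r$-th Laplace eigenvalue. In particular $z_r\to1$. Differentiating $z_rg_r=Pg_r$, and using $P1=1$, gives

$$g_r^\sharp(z)\lesssim\int e^{-c\,d(z,y)^2}|g_r(y)-\tilde g_r(z)|\,\theta(dy).$$

Together with (7) and $g_r^2\lesssim K_\theta(g_r^2)$, this shows that $g_r$ is tame.

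We can now pass to the limit in $\mathcal E(g_r,\varphi)=(1-z_r)\int g_r\varphi\,d\varpi$. The subsequential limits of $g_0,\dots,g_r$ are orthonormal Laplace eigenfunctions. This gives the matching lower bound on the eigenvalues. $\square$

**Discussion.** When $n\to\infty$, we have $\mathbb E\,\delta_\nu(z)\to0$ uniformly in $z$, because the test functions form a totally bounded class. Taking $\theta=\nu$ shows that divisive normalization recovers the Laplace spectrum for every $b>0$. For $0<b<b_*$ it therefore succeeds on the same Gram matrix on which centering fails.

## 5 The Principal Eigenfunction on a Homogeneous Manifold

For a regular measure $\nu$, the operator $K_\nu$ has a simple principal eigenvalue $\lambda\in[c,C]$ and a positive eigenfunction $\psi$ on $M_\sigma$. We normalize $\psi$ to have volume average $1$.

The link between the two normalizations is the ground state transform. If $P$ is the divisive normalization of the weighted measure $\theta=\psi\nu$, then

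$$K_\nu(\psi f)=\lambda\psi\,Pf.\tag{10}$$

In view of Proposition 3, we must show that $\psi$ is bounded above and below, and is close to $1$ at most points. Call $\nu$ **$a$-good** if it is regular and $1/a\le\psi\le a$. In that case $\psi\nu$ is regular and $|\nabla\psi|\le C_a$.

### 5.1 Stability and Concentration

**Proposition 4.** *Let $d\ge5$. If $\nu$ and $\nu'$ are $a$-good, their principal eigenfunctions satisfy*

$$|\psi(x)-\psi'(x)|\le C_a\int(1+d(x,z))^{-\beta}\,|\nu-\nu'|(dz).$$

**Proof.** Use the notation of Section 4 with $\theta=\psi\nu$. Put $g=\psi'/\psi$, $\kappa=\lambda'/\lambda-1$ and $\zeta=\lambda\psi\psi'(\nu'-\nu)$. Dividing the eigenvalue equation of $\psi'$ by $\lambda\psi$ gives

$$(1-P)g=\int p(\cdot,z)\,\zeta(dz)-\kappa g.$$

Integration against $\varpi$ gives $\kappa\int g\,d\varpi=\zeta(M_\sigma)$, so $|\kappa|\lesssim|\zeta|(M_\sigma)/V$. Let $\bar g$ be the $\varpi$-average of $g$. Applying $\sum_{j\ge0}P^j$ gives

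$$g(x)-\bar g=\int G(x,z)\,\zeta(dz)-\kappa\Big(g(x)-\bar g+\int G(x,y)g(y)\,\varpi(dy)\Big).$$

By Proposition 2, the first term obeys the stated bound and the second is $O(\sigma^\beta|\zeta|(M_\sigma))$. The diameter of $M_\sigma$ is $O(1/\sigma)$, so the second term obeys the stated bound too.

Finally, $\psi$ and $\psi g$ both have volume average $1$. Hence $|\bar g-1|\lesssim V^{-1}\int|g-\bar g|\,dx\lesssim\sigma^\beta|\zeta|(M_\sigma)$. $\square$

The two measures in Proposition 4 need not be close. This lets us use concentration before knowing that good samples are likely.

**Proposition 5.** *Let $F$ be a Borel function on a nonempty Borel set $\mathcal G\subset M^m$. Suppose that $\phi\ge0$ is bounded and that $|F(X)-F(Y)|\le\int\phi\,d|\mu^X-\mu^Y|$ for all $X,Y\in\mathcal G$. Then there is a number $\bar F$ such that, for $u\ge1$,*

$$\mathbb P\Big(X\in\mathcal G,\ |F(X)-\bar F|>C\sqrt{u/m}\,\|\phi\|_{L^2(\mu)}+Cu\|\phi\|_\infty/m\Big)\le2e^{-u}.$$

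*The number $\bar F$ is unchanged when $(F,\mathcal G,\phi)$ is transported by an isometry of $M$.*

**Proof.** Extend $F$ to all samples by

$$\hat F(X)=\inf_{Y\in\mathcal G}\Big\{F(Y)+\int\phi\,d|\mu^X-\mu^Y|\Big\}.$$

The extension is universally measurable and satisfies the same Lipschitz bound everywhere. Set $\bar F=\mathbb E\hat F$. The $i$-th increment of its Doob martingale is bounded in absolute value by $(\phi(x_i)+\int\phi\,d\mu)/m$. So the increments are at most $2\|\phi\|_\infty/m$, and their conditional variances sum to at most $4\|\phi\|_2^2/m$. Bernstein's inequality for martingales (Freedman, 1975) gives the claim. $\square$

### 5.2 Proof of Theorem 2

Apply Proposition 1 with $I_0=1/b$, and put $a=2a_0$. Interpolate between the population and the sample by

$$\nu_s=(1-s)\,dx+s\nu,\qquad0\le s\le1.$$

With high probability all these measures are regular. Their principal eigenfunctions $\psi_s$ depend continuously on $s$ in the uniform norm, and $\psi_0=1$ by homogeneity. Let $s_*$ be the largest $s$ such that $\nu_{s'}$ is $a$-good for all $s'\le s$. We first show that $s_*=1$ with high probability.

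*Step 1: averages over large balls are close to one.* Fix $s$, a point $x$, and an integer $R$ between $1$ and $\mathrm{diam}\,M_\sigma$. Let $F$ be the average of $\psi_s$ over $B(x,R)$, defined on the samples for which $\nu_s$ is $a$-good. Since $\beta<d$, Proposition 4 shows that Proposition 5 applies with

$$\phi(z)=C_aV(R+d(x,z))^{-\beta}.$$

Since $2\beta>d$, the deviation in that proposition is at most

$$C_a\big(\sqrt{u/n}\,R^{d/2-\beta}+(u/n)R^{-\beta}\big).\tag{11}$$

By homogeneity, $\bar F$ does not depend on $x$.

Take $u$ to be a large multiple of $\log m$, so that $u/n$ is bounded. Apply a union bound over $R$, over $x$ in an $m^{-1}$-net, and over $s$ in a grid of mesh $m^{-2}$. Lipschitz continuity extends the estimate to all $x$. Proposition 4 extends it to each $s\le s_*$, by comparison with the preceding grid point.

The average of $F$ over $x$ is $1$. So, with high probability,

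$$\Big|\frac1{|B(x,R)|}\int_{B(x,R)}\psi_s\,dy-1\Big|\le C_aR^{d/2-\beta}\qquad\text{for all }x,\ R\text{ and }s\le s_*.\tag{12}$$

*Step 2: every clump is cheap.* Fix a unit net of $M_\sigma$, with an exponential chart at each of its $O(m)$ points. Let $f\in C_c(\mathbb R^d)$ be read in one of these charts. Then $\mathbb E\exp(n\int f\,d\nu)\le\exp(n\int(e^f-1)\,dx)$. By Markov's inequality and a union bound, for each $\epsilon>0$,

$$\int f\,d\nu-\int(e^f-1)\,dx\le1/b+\epsilon$$

holds in all the charts with high probability.

Pass to a subsequence along which, almost surely, regularity and (12) hold eventually, and so does this inequality for every rational $\epsilon$ and every $f$ in a countable dense family.

The supremum over $f\in C_c$ of $\int f\,d\rho-\int(e^f-1)\,dx$ is $I(\rho)$ when the measure $\rho$ has a density, and is infinite otherwise. So every vague limit of $\nu$, along any choice of charts, has a density with $I\le1/b$. By convexity the same holds for limits of $\nu_{s_*}$.

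*Step 3: compactness.* Suppose that $s_*<1$ infinitely often. For those $m$, the function $\psi_{s_*}$ takes the value $a$ or $1/a$ at some point. Use the chart at a nearest net point.

Along a further subsequence, the measures converge vaguely to a density $\rho$, the eigenvalues converge to some $\lambda>0$, and the eigenfunctions converge locally uniformly to some $\psi$. Regularity controls the Gaussian tails, so $\lambda\psi=\gamma*(\rho\psi)$.

By (12), the ball averages of $\psi$ tend to $1$, whatever the value of $C_a$. Proposition 1 gives $2/a\le\psi\le a/2$. But $\psi$ takes the value $a$ or $1/a$, a contradiction. Hence $\nu$ is $a$-good with high probability.

*Step 4: the spectrum.* Now let $\psi=\psi_1$. Proposition 5 also applies to $F=\psi(x)$, with the deviation (11) for $R=1$. Integrating in $u$ and $x$ gives

$$V^{-1}\int(\psi-1)^2\,dx=O_{\mathbb P}(1/n).$$

Since $\psi$ is uniformly Lipschitz, $\sup_{B(z,1)}|\psi-1|\to0$ in mean over $z$. Consequently $\psi\to1$ in $L^2(\mu_m)$, and $\theta=\psi\nu$ satisfies the hypotheses of Proposition 3. Also $\lambda\to1$, because $\lambda\psi=K_\theta1$.

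By (10), the eigenpairs of $\tilde K$ are $(\lambda z_r,\psi g_r)$. Apply (3) to $\mathcal R=(1+4(\lambda-\tilde K)/\sigma^2)^{-1}$. We have $\|\mathcal R\|\le1$, $\mathcal R\psi=\psi$ and $\|\psi-1\|_{L^2(\mu_m)}\to0$. So (3) equals $\mathcal R-\psi\otimes\psi/\|\psi\|^2$, up to $o(1)$ in operator norm.

Thus centering removes the principal eigenvector and asymptotically preserves the other rescaled eigenvalues and their limiting eigenspaces. Finally, $\tilde K$ is uniformly bounded from $L^2(\mu_m)$ to $L^2(\mu)$ by the Schur test. Formula (1) therefore transfers the convergence from $v_r$ to $f_r$. $\square$

**Discussion.** The essential use of homogeneity is that $\bar F$ does not depend on $x$. Without it, the mean effect of the noise could vary over the manifold by more than the gap $\sigma^2$. The next section rules this out under the stronger assumptions of Theorem 3.

## 6 Arbitrary Manifolds

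We return to the original units, and take kernels with respect to $\mu$. Let $t=\sigma^2/4$, let $H_s=e^{s\Delta}$, and put $h=H_{t/2}$. We first study the covariance operator of the heat kernel,

$$A(x,y)=\int h(x,z)h(z,y)\,\mu_m(dz).$$

For a deterministic number $\kappa$, put $S_s=e^{-\kappa s}A^{s/t}$ and $D_s=S_s-H_s$, where $s$ is a multiple of $t$. Times of the form $2^jt$ are called dyadic. The size of the noise is

$$\eta=m^{-1/2}\sum_{j\le1/t}(jt)^{-d/4}.$$

We have $\eta\lesssim n^{-1/2}$ for $d\ge5$, and $\eta\lesssim n^{-1/2}\log m$ for $d=4$. The hypotheses of Theorem 3 therefore give $\eta\log^{3/2}m\to0$.

We use the short-time expansion of the heat kernel (Berline, Getzler and Vergne, 1992), and the resulting bounds $|\nabla_x^i\nabla_y^jH_s|\lesssim s^{-(d+i+j)/2}e^{-c\,d(x,y)^2/s}$ for $s\le2$.

### 6.1 Approximate Symmetries

Fix $x_*\in M$. For each $x_0\in M$ there is a $\mu$-preserving diffeomorphism $\Phi$ with $\Phi(x_0)=x_*$, whose pulled-back metric differs from the original by $O([x]^2)$, where $[x]=d(x,x_0)$. The derivatives of $\Phi$ and $\Phi^{-1}$ are bounded uniformly in $x_0$.

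To construct it, start from normal coordinates $u$, with volume density $J=1+O(|u|^2)$. Replacing $u_1$ by $\int_0^{u_1}J$ gives a volume-preserving chart in which the metric is Euclidean up to $O(|u|^2)$. Move this chart by parallel transport along a geodesic from $x_0$ to $x_*$. The velocity field is divergence-free on a ball, so it corresponds to an exact $(d-1)$-form. Cutting off a primitive gives a global divergence-free field, and its flow is $\Phi$.

For a kernel $F$ computed from the sample $X$, define its *twin* by $F'(x,y)=F[\Phi X](\Phi x,\Phi y)$. Then $H'$ is the heat kernel of the pulled-back metric, and $S'$ is built from $H'$ and the original sample. Put

$$\omega_s(x,y)=\frac{s^{3/2}}{(\sqrt s+d(x,y))^{d+3}},\qquad w_s(x,y)=s+[x]^2+[y]^2.$$

For a pair $(F,F')$, write $F\in\mathcal K(\alpha,s)$ if

$$|F|,|F'|\le\alpha\omega_s\qquad\text{and}\qquad|F-F'|\le\alpha w_s\omega_s.$$

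Operations on pairs are performed on each member. The triangle inequality gives

$$\omega_s(x,z)\,\omega_u(z,y)\lesssim\omega_{s+u}(x,y)\big(\omega_s(x,z)+\omega_u(z,y)\big).\tag{13}$$

Moreover, $\omega_s(x,\cdot)$ has mass $O(1)$ and second moment $O(s)$. Bound $[z]^2$ by $2[x]^2+2d(x,z)^2$ in the first term of (13), and symmetrically in the second. This yields the composition rule

$$\mathcal K(\alpha,s)\,\mathcal K(\alpha',u)\subset\mathcal K(C\alpha\alpha',s+u).\tag{14}$$

The difference $\Delta-\Delta'$ of the two Laplacians is symmetric. Its second-order coefficients are $O([z]^2)$ and its first-order coefficients are $O([z])$. In Duhamel's formula $H_s-H_s'=\int_0^sH_u(\Delta-\Delta')H'_{s-u}\,du$, let it act on the factor with the longer time. This gives

$$|H_s-H'_s|+\sqrt s\,|\nabla_y(H_s-H_s')|\lesssim(s+[x]^2)\,s^{-d/2}e^{-c\,d(x,y)^2/s}.\tag{15}$$

In particular, $H_s\in\mathcal K(C,s)$.

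**Proposition 6.** *Let $F\in\mathcal K(\alpha,s)$, where $F$ and $F'$ are symmetric and $F1=F'1=0$. If $u,v\ge s$ and $T=u+v+2s\le1$, then $H_uFH_v\in\mathcal K(C\alpha s/\sqrt{uv},T)$.*

**Proof.** By symmetry and $F1=0$,

$$H_uFH_v(x,y)=-\tfrac12\iint F(z,z')\big(H_u(x,z)-H_u(x,z')\big)\big(H_v(z,y)-H_v(z',y)\big)\,d\mu\,d\mu.$$

The first increment is at most $Cu^{-1/2}d(z,z')(\omega_u(x,z)+\omega_u(x,z'))$, and the second obeys the analogous bound. Assume $v\ge u$, so that $v\asymp T$.

Where $d(z,z')\le\sqrt T$, the weights $\omega_v(z,y)$ and $\omega_v(z',y)$ are comparable. The second moment of $\omega_s$ and (13) bound this part by $C\alpha s(uv)^{-1/2}\omega_T$.

Where $d(z,z')>\sqrt T$, we have $\omega_s\lesssim(s/T)^{3/2}\omega_T$. Bound each increment by the sum of its two terms. By (13), this part is at most $C\alpha(s/T)^{3/2}\omega_T$, which is smaller.

The twin obeys the same bounds. For the difference, replace the three factors by their twins one at a time. By (15), replacing an increment introduces a factor $u+[x]^2$ or $v+[y]^2$. Replacing $F$ introduces $w_s(z,z')$, which is $O(T+\min([z],[z'])^2)$ in the first region. In both regions it integrates to $Cw_T(x,y)$, as in (14). $\square$

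### 6.2 Induction on the Time Scale

**Proposition 7.** *Suppose that $\eta\log^{3/2}m\to0$. There is a deterministic $\kappa=\kappa_m$ such that, with high probability, $|D_s|\lesssim\eta\sqrt{\log m}\;\omega_s$ for all dyadic $s\le1$.*

**Proof.** Fix a large exponent $L$, and let $x_0$ range over an $m^{-L}$-net of $M$. Membership in $\mathcal K$ will be required for all the corresponding maps $\Phi$. Call an error *negligible* if it is $O(m^{-L+C})$, with $C$ depending only on $d$. The quantities $t$, $\eta$ and $\omega_s$ are bounded below by fixed powers of $1/m$, so negligible errors are absorbed in all the bounds below.

Let $\alpha=C_1\eta\sqrt{\log m}$, with $C_1$ to be chosen. Then $\alpha\log m\to0$. We prove the following by induction on $j$, as long as $T=2^jt\le1$:

> There are $\kappa$ and an event $\mathcal G$ of probability at least $1-(j+1)m^{-L}$ on which $D_s\in\mathcal K(\alpha,s)$ for all dyadic $s\le T$.

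Assume this for $T$, with $2T\le1$. Write $\bar{\mathbb E}$ for expectation conditional on $\mathcal G$. By (14), $D_{2T}\in\mathcal K(C\alpha,2T)$. Change $\kappa$ by $O(\alpha/T)$ so that

$$\bar{\mathbb E}\langle1,D_{2T}1\rangle=0.\tag{16}$$

We still have $D_s\in\mathcal K(C\alpha,s)$ on $\mathcal G$ for dyadic $s\le2T$. Also $e^{-\kappa t}=\langle1,S_t1\rangle=1+O(\alpha)$.

Every other $S_s$ with $s\le2T$ is a product of $O(\log m)$ dyadic factors $H+D$. Expand the product and merge adjacent heat kernels. Since $(1+C\alpha)^{C\log m}\to1$, we get $S_s\in\mathcal K(C,s)$, with $C$ independent of $C_1$ for large $m$.

We now improve $C\alpha$ to $\alpha$, treating fluctuations and means separately.

*Fluctuations.* For $X,Y\in\mathcal G$, telescoping gives

$$(S_s[X]-S_s[Y])(x,y)=e^{-\kappa t}\sum_{i=1}^{s/t}\int\big(S_{(i-1)t}[X]h\big)(x,z)\,\big(hS_{s-it}[Y]\big)(z,y)\,(\mu^X-\mu^Y)(dz).$$

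By (13), both $S_s/\omega_s$ and $(S_s-S_s')/(w_s\omega_s)$, evaluated at $(x,y)$, satisfy the hypothesis of Proposition 5 with

$$\phi(z)=C\sum_{i\le s/t}\ \sum_{x'\in\{x,y\}}\omega_{it}(x',z)\Big(1+\frac{d(x',z)^2}{it}\Big).$$

Here $m^{-1/2}\|\phi\|_2\lesssim\eta$ and $m^{-1}\|\phi\|_\infty\lesssim\eta^2$. Since $\mathbb P(\mathcal G)\ge1/2$, the center $\bar F$ is within $O(\eta)$ of $\bar{\mathbb E}F$.

On $\mathcal G$ the kernels are Lipschitz with constant $m^C$, because they begin and end with $h$ or its twin. A union bound over nets therefore gives

$$D_s-\bar{\mathbb E}D_s\in\mathcal K(C\eta\sqrt{\log m},s)\tag{17}$$

for all dyadic $s\le2T$, after removing from $\mathcal G$ an event of probability at most $m^{-L}$. The same argument for $s=t$, with $\kappa=0$ and no conditioning, starts the induction, since $\mathbb EA=H_t$.

*Means.* Put $e_s=\bar{\mathbb E}D_s$ and $r_s=\bar{\mathbb E}D_s^2$, and define $e'_s,r'_s$ in the same way from $D'_s$. Then

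$$e_{2s}=H_se_s+e_sH_s+r_s,\qquad r_s\in\mathcal K(C\alpha^2,s).\tag{18}$$

The samples $X$ and $\Phi X$ have the same law. Conditioning on $\Phi X\in\mathcal G$ instead of $X\in\mathcal G$ has a negligible effect. So $r'_s(x,y)=r_s(\Phi x,\Phi y)$ up to a negligible error. It follows that

$$|r_s1(x_0)-r_s1(x_*)|\lesssim\alpha^2\int w_s(x_0,y)\,\omega_s(x_0,y)\,\mu(dy)\lesssim\alpha^2s.$$

This extends from the net to all of $M$. With $\bar r_s=\langle1,r_s1\rangle$, the functions $g_s=r_s1-\bar r_s$ and $g_s'=r_s'1-\bar r_s$ are therefore $O(\alpha^2s)$.

Regard $g_s$ as a multiplication operator, and write

$$r_s=\bar r_sH_{2s}+b_s+r_s^\circ,\qquad b_s=g_sH_s+H_sg_s-H_sg_sH_s.$$

Do the same for the twin. Since $b_s1=g_s$, the kernel $r_s^\circ\in\mathcal K(C\alpha^2,s)$ is symmetric and annihilates constants. Also $|b_s|,|b_s'|\lesssim\alpha^2s\,\omega_s$ and $\langle1,b_s1\rangle=0$.

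Up to a negligible error, $e_t=\varepsilon_tH_t$ with $\varepsilon_t=e^{-\kappa t}-1$. Solving (18) gives, again up to a negligible error,

$$e_s=\varepsilon_sH_s+\sum_{\substack{u<s\\u\text{ dyadic}}}\ \sum_{i=0}^{s/(2u)-1}H_{2ui}\,(b_u+r_u^\circ)\,H_{s-2u(i+1)},\qquad\varepsilon_{2u}=2\varepsilon_u+\bar r_u.$$

We bound the three contributions in turn.

1. By (16), $\varepsilon_{2T}$ is negligible. Running the recursion backwards gives $|\varepsilon_s|\lesssim\alpha^2$.
2. For each $u$, the terms containing $b_u$ sum to $O(\alpha^2s\,\omega_s)$, and so do their twins. Since $s\le w_s$, their sum lies in $\mathcal K(C\alpha^2,s)$.
3. For each $u$, the terms containing $r_u^\circ$ also sum to an element of $\mathcal K(C\alpha^2,s)$. Use (14) for the two extreme values of $i$. For the others, use Proposition 6 and $\sum_{0<i<J}(i(J-i))^{-1/2}\le C$.

There are $O(\log m)$ values of $u$, so $e_s\in\mathcal K(C\alpha^2\log m,s)$. Combined with (17), this gives

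$$D_s\in\mathcal K\big(C\eta\sqrt{\log m}+C\alpha^2\log m,\ s\big).$$

Choose $C_1=2C$. Since $\alpha\log m\to0$, the induction closes for large $m$. $\square$

### 6.3 Proof of Theorem 3

Let $T$ be the dyadic time in $(1/2,1]$. By Proposition 7 and the Schur test,

$$\|S_T-H_T\|\to0,\qquad\|A-H_t\|\to0,\qquad e^{-\kappa t}\to1.$$

Pass to a subsequence along which $T\to\tau$.

Define $Z:L^2(\mu)\to L^2(\mu_m)$ by $Z\varphi=(h\varphi)|_X$. Then $Z^*Z=A$, and $ZZ^*=K^H$ is the matrix $H_t(x_i,x_j)/m$, which is almost surely invertible. The map $\iota=Z^*(K^H)^{-1/2}$ is an isometry with $\iota Z=A^{1/2}$ and $\iota K^H\iota^*=A$. Since $A^{1/2}\to1$ strongly, $\iota(\varphi|_X)\to\varphi$ for every continuous $\varphi$.

Fix a large constant $q$, and let $\mathcal R^H=(q+(1-e^{-\kappa t}K^H)/t)^{-1}$. Then $\iota\mathcal R^H\iota^*=F_m(S_T)$, where $F_m(0)=0$ and $F_m(y)=(q+(1-y^{t/T})/t)^{-1}$ for $y>0$. These monotone functions converge uniformly on $[0,2]$ to $(q-\tau^{-1}\log y)^{-1}$. Hence

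$$\iota\mathcal R^H\iota^*\to(q-\Delta)^{-1}\quad\text{in operator norm.}$$

Now write $k=H_t+tB$, and correspondingly $\tilde K=K^H+tB_m$. The heat kernel expansion and $|x-y|^2=d(x,y)^2+O(d(x,y)^4)$ give $|B|\lesssim\omega_t$. The sample is regular with high probability. So $B_m$ is uniformly bounded, both on $L^2(\mu_m)$ and as a map into $L^2(\mu)$.

For smooth $\varphi$, equation (2) and a variance bound of order $1/n$ give $B_m\varphi-U\varphi\to0$ in $L^2(\mu_m)$. Thus $\iota B_m\iota^*\to U$ strongly. The operator $(q-\Delta)^{-1}$ is compact, so the Neumann series converges term by term in norm, and

$$\iota\big(q+(1-e^{-\kappa t}\tilde K)/t\big)^{-1}\iota^*\to(q-\Delta-U)^{-1}\quad\text{in operator norm.}$$

Since $\iota1\to1$, formula (3) gives the same convergence after compression to mean-zero functions. Therefore $(1-e^{-\kappa t}\ell_r)/t\to E_r$, and $\iota v_r$ approaches the eigenspace of $E_r$. In particular, $\ell_r\to1$ and $(\ell_1-\ell_r)/t\to E_r-E_1$.

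Finally, as functions on $M$, $\tilde Kv_r=hA^{1/2}\iota v_r+O(t)$ in $L^2(\mu)$. So $f_r-\iota v_r\to0$ by (1). $\square$

## 7 Conclusion

A Gram matrix is equivalent to the divisive normalization of a reweighted sample, with weights given by its own principal eigenfunction. Whether kernel PCA learns the manifold depends on whether these weights stay spread out. On uniformly sampled homogeneous manifolds of dimension at least five, they do so above the bandwidth $\sigma_*$. Below it, clumps take over the leading eigenvectors.

Several questions remain open.

1. On a non-homogeneous manifold with $d\ge5$, our results leave a gap between $n=b_*\log m$ and $n\gg\log^3m$. We expect $b_*\log m$ to be the threshold there too, but have not proved it.
2. In dimension four, clumps of all widths have comparable cost. We do not determine the sharp threshold there, and we do not treat lower dimensions.
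3. We do not describe the case $b=b_*$, or give rates of convergence above the threshold.
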